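# A sharp threshold for almost sure failure of non-linear Gaussian filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error that a Gaussian filter commits in one update is small when the covariance is small. We determine when such errors accumulate in planar models without process noise that have two sensors, one of which has curved level sets and noise of order $k^{-\alpha}$ at time $k$. If $\alpha<1/2$ and the noise level is small, the filter merges with the true posterior with high probability. If $1/2\le\alpha\le1$, then with probability one the filter does not converge to the true state, although the posterior does. This holds for every noise level and every non-zero curvature, and for extended, sigma-point and exact moment-matching filters alike. Range and bearing tracking of a target that leaves the sensor at constant velocity is the case $\alpha=1$. For $\alpha>1/2$ we also prove, in any dimension and with unknown initial position, that the filter almost surely loses track or becomes unboundedly overconfident.

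**Index Terms.** Kalman filtering, Gaussian filtering, non-linear filtering, filter divergence, Wasserstein distance

## I. Introduction

Gaussian filters are the standard tools of non-linear state estimation in tracking, navigation and robotics [1]. They replace the model at each time-step with an affine one and apply the Kalman filter. The extended Kalman filter obtains the affine model from a Taylor expansion, and the exact Gaussian filter from moment-matching. Sigma-point filters, such as the unscented Kalman filter, approximate the moments numerically.

The usual justification is that a smooth function is almost affine on the scale of a concentrated distribution. This suggests that a Gaussian filter which is initialised correctly, uses the correct model and receives informative measurements should only become more accurate with time. We show that this can be false with probability one, and we find the point at which it becomes false.

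### A. Prior work and contributions

The error over one time-step is well understood. Morelande and García-Fernández [2] computed the Kullback–Leibler divergence caused by moment-matching. Karvonen and Särkkä [3] bounded the Wasserstein distance between the joint distribution of the state and measurement and its Gaussian approximation. They left open the comparison of the filtering distributions and suggested that one-step bounds could lead to a stability analysis. These questions are our starting point.

Results over many steps typically assume bounds on the filter covariance [4], linear measurements [5], a finite horizon [6], or large batches of data [7]. Del Moral and Gerber [8] recently showed that local errors control the global error uniformly in time under a local minorisation condition. In state-space models this condition is supplied by process noise.

Failures are also documented. The extended Kalman filter can give biased parameter estimates [9] and can fail from a poor initial guess [10]. Changes of linearisation point make a filter acquire spurious information [11], [12], and precise range measurements make it overconfident, which is known as the contact lens problem [13]. Barrau and Bonnabel [14] observed non-convergence in simulations with deterministic dynamics. The idea of spurious information, on which we build, is due to this literature. We know of no earlier proof that exact moment-matching fails to converge with probability one while the posterior converges, nor of a threshold for this failure.

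Let $\pi_k$ be the true posterior and $\tilde\pi_k$ its Gaussian approximation. For the planar model of the abstract with noise level $\varepsilon$, Corollary 8 states that

$$
\Pr\big(d_{\mathrm W}(\pi_k,\tilde\pi_k)\to0\big)=
\begin{cases}1-O(\varepsilon)&\text{if } 0\le\alpha<1/2,\\ 0&\text{if } 1/2\le\alpha\le1.\end{cases}
$$

The second line comes from our main result, Theorem 7: a filter that stays near the true state converges to a wrong point, and its covariance tends to zero. For $1/2\le\alpha<1$ this happens even though the one-step errors of [2] and [3] both tend to zero. All assumptions concern the model alone. Theorem 10 treats higher dimensions and unknown initial positions.

### B. Notational conventions

We write $J_h$ for a Jacobian, $H_g$ for a Hessian and $\|\cdot\|$ for the Euclidean and spectral norms. The first Wasserstein distance is $d_{\mathrm W}$ and the total variation distance is $d_{\mathrm{TV}}$. Both $x_k\lesssim y_k$ and $x_k=O(y_k)$ mean that $|x_k|\le Cy_k$ for all large $k$, where the first such $k$ may depend on the sample path. We write $x_k\asymp y_k$ if the bound holds in both directions.

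## II. Non-linear Gaussian filtering with a precise sensor

Let $n\ge2$, $0\le\alpha\le1$ and $\varepsilon>0$. For $k\ge1$ we consider the model

$$
X_k=X+Z/k,\qquad Y_k=h(X_k)+V_k,\qquad V_k\sim\mathcal N(0,\varepsilon^2R_k), \tag{1}
$$

where $R_k=\operatorname{diag}(k^{-2\alpha},1,\dots,1)$. The state $X\in\mathbb R^n$ has the prior $\mathcal N(m_0,P_0)$, where $P_0=\varepsilon^2\Sigma$ and $\Sigma$ is positive-definite. The vector $Z$ is either zero or a non-degenerate Gaussian. The variables $X,Z,V_1,V_2,\dots$ are independent. One may think of $X$ as a velocity, $Z$ as an initial position and $kX_k$ as the current position. Section VII shows how time-invariant tracking models take this form.

The function $h=(g,\ell)$ is measurable and has at most polynomial growth. Its first component $g\colon\mathbb R^n\to\mathbb R$ is the *precise sensor*.

**Definition 1.** A point $x$ is *regular* if $h$ is three times continuously differentiable near $x$, the matrix $J_h(x)$ has rank $n$, and $\nabla g(x)\ne0$. It is *curved* if in addition the quadratic form $H_g(x)$ does not vanish identically on the tangent space $T_x=\nabla g(x)^\perp$.

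Let $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$ and let $\pi_k$ be the law of $X$ given $\mathcal F_k$. A Gaussian filter starts from the true prior of $(X,Z)$, or of $X$ if $Z=0$, and repeats the following steps.

1. *Prediction.* Compute the law $\mathcal N(\hat m_k,\hat P_k)$ of $X_k$ under the current Gaussian approximation.
2. *Linearisation.* Replace $h(X_k)$ with $\mu_k+A_k(X_k-\hat m_k)$ plus independent $\mathcal N(0,\Omega_k)$ noise.
3. *Update.* Condition on $Y_k$ in this affine model.

We denote the resulting law of $X$ by $\tilde\pi_k=\mathcal N(m_k,P_k)$. If $Z=0$, then $\hat m_k=m_{k-1}$ and $\hat P_k=P_{k-1}$.

We allow three ways to linearise at $\mathcal N(m,P)$; see [1]. The *extended Kalman filter* takes $\mu=h(m)$, $A=J_h(m)$ and $\Omega=0$. The *exact Gaussian filter* of [3] takes

$$
\mu=\mathbb E\,h(\tilde X),\quad A=\operatorname{Cov}(h(\tilde X),\tilde X)P^{-1},\quad \Omega=\operatorname{Cov}h(\tilde X)-APA^\top \tag{2}
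$$

with $\tilde X\sim\mathcal N(m,P)$. A *sigma-point filter* uses (2) with $\tilde X=m+L\Xi$. Here $LL^\top=P$ and the columns of $L$ are orthogonal, so that they are principal axes. The fixed random vector $\Xi$ takes finitely many values, has identity covariance, and has a law invariant under sign changes of each coordinate. This covers the cubature and Gauss–Hermite rules and the unscented rule with non-negative weights. All results below hold for all three filters.

## III. One-step errors

This section collects the properties of the linearisation that we need.

**Lemma 2.** *For every regular $x$ there are $r_0,C>0$ such that, if $\|m-x\|\le r_0$ and $\|P\|\le r_0$, then*

$$
\|\mu-h(m)\|+\|(A-J_h(m))P^{1/2}\|+\|\Omega\|^{1/2}\le C\|P\|, \tag{3}
$$

$$
\|A-J_h(m)\|\le C\|P\|^{1/2}+C\|P\|^3\|P^{-1}\|^{1/2}, \tag{4}
$$

*and the updated covariance $P^+$ satisfies*

$$
\operatorname{tr}P^+\le\operatorname{tr}P-\frac{(\operatorname{tr}P)^2}{C(\varepsilon^2+\|P\|)}. \tag{5}
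$$

*Proof.* For the extended Kalman filter (3) and (4) are trivial. For the other filters, local smoothness and polynomial growth show that the remainder $h(\tilde X)-h(m)-J_h(m)(\tilde X-m)$ has $L^2$-norm at most $C\|P\|$. The three quantities in (3) come from its mean, its regression coefficient on $P^{-1/2}(\tilde X-m)$, and its residual covariance. This proves (3).

For a sigma-point filter, let $L_i$ be the $i$th column of $L$. Then $AL_i=\mathbb E[h(m+L\Xi)\Xi_i]$. Pairing each node with its reflection in the $i$th coordinate gives $\|(A-J_h(m))L_i\|\le C\|P\|^{1/2}\|L_i\|$. Since the $L_i$ are orthogonal, (4) follows.

For the exact filter write $h=h_1+h_2$, where $h_1$ is $C^3$ with compact support and $h_2$ vanishes within distance $2r_0$ of $x$. By Stein's identity, $h_1$ contributes $\mathbb EJ_{h_1}(\tilde X)$ to $A$, and this is within $C\|P\|^{1/2}$ of $J_h(m)$. The $L^2$-norm of $h_2(\tilde X)$ is at most $C\|P\|^3$, which gives the last term of (4).

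Finally, $P-P^+=PA^\top(APA^\top+\Omega+\varepsilon^2R_k)^{-1}AP$. By (3), the matrix being inverted has norm at most $C(\varepsilon^2+\|P\|)$. For small $r_0$, (3) and the rank condition also give $\|AP\|\ge\|P\|/C$. This proves (5). ∎

**Lemma 3.** *If $\|\hat m_k-x\|\le r_0$ and $\|\hat P_k\|\le r_0$ for all large $k$, then for all large $k$*

$$
\|\hat P_k\|+\|\mu_k-h(\hat m_k)\|+\|A_k-J_h(\hat m_k)\|^2+\|\Omega_k\|^{1/2}\le C/k, \tag{6}
$$

*where $C$ depends only on $x$ and the model.*

*Proof.* Set $t_k=\operatorname{tr}\hat P_k$. Since $X_{k+1}-X_k=-Z/(k^2+k)$, inequality (5) gives $t_{k+1}\le t_k-ct_k^2+Ck^{-2}$. For a large constant $B$, the quantity $1/t_k$ increases by at least $c/2$ per step while $t_k\ge B/k$. Hence $t_k\le2B/k$ eventually.

Let $\Lambda_k$ be the filter's inverse covariance of the full state. Then $\|\hat P_k^{-1}\|\le\|\Lambda_{k-1}\|$, and by (4)

$$
\|\Lambda_k\|\le\|\Lambda_{k-1}\|+Ck^2\|A_k\|^2\le(1+Ck^{-4})\|\Lambda_{k-1}\|+Ck^2 .
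$$

Thus $k^{-3}\|\Lambda_k\|$ is bounded and the last term of (4) is $o(k^{-1/2})$. Now (6) follows from (3) and (4). ∎

Under (6), the one-step divergence of the exact filter computed in [2] is

$$
\tfrac12\log\det\big(I+(\varepsilon^2R_k)^{-1}\Omega_k\big)=O(k^{2\alpha-2}). \tag{7}
$$

The one-step Wasserstein distance studied in [3] is $O(1/k)$. To see this, couple the two joint distributions through the same state and measurement noise and use the remainder bound in the proof of Lemma 2.

We say that the filter *keeps track* if

$$
\limsup_{k\to\infty}\big(\|\hat m_k-X\|+\|\hat P_k\|\big)<\varrho(X).
$$

Here $\varrho$ is a positive function determined by the model. It is taken small enough for Lemma 3 and for the argument in Section V.

## IV. Accuracy below the threshold

The bound (7) is summable precisely when $\alpha<1/2$. In this case a classical change of measure shows that the filter is asymptotically exact. We use the theorem of Blackwell and Dubins [15]: if $\mathbb Q\ll\mathbb P$ are laws of a random sequence, then the total variation distance between their conditional laws given the first $k$ terms tends to zero $\mathbb Q$-almost surely.

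**Theorem 4.** *Let $Z=0$ and $\alpha<1/2$. Suppose that $h$ is injective and $m_0$ is regular. There is $C$, independent of $\varepsilon$, such that with probability at least $1-C\varepsilon$,*

$$
m_k\to X,\qquad P_k\to0,\qquad d_{\mathrm{TV}}(\pi_k,\tilde\pi_k)\to0 .
$$

*Proof.* Apply Lemma 2 at $x=m_0$. We may assume that $\varepsilon$ is so small that $\|P_0\|\le r_0$. Let $\tau$ be the first $k$ with $\|m_k-m_0\|>r_0$. By (5), $\|P_k\|\le C\varepsilon^2/(k+1)$ for $k\le\tau$.

Let $\mathbb P$ be the true law of $(X,Y_1,Y_2,\dots)$. Define $\mathbb Q$ by generating $Y_k$ from the filter's affine model when $k\le\tau$, and from (1) afterwards. Under $\mathbb Q$, the posterior of $X$ is exactly $\tilde\pi_k$ for $k\le\tau$. The chain rule, the remainder bound and (3) give

$$
\begin{aligned}
D_{\mathrm{KL}}(\mathbb Q\,\|\,\mathbb P)&\le\sum_{k\ge1}\frac{k^{2\alpha}}{2\varepsilon^2}\,\mathbb E_{\mathbb Q}\Big[1_{k\le\tau}\big(\|h(X)-\mu_k-A_k(X-m_{k-1})\|^2+\operatorname{tr}\Omega_k\big)\Big]\\
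&\le C\varepsilon^2\sum_{k\ge1}k^{2\alpha-2}<\infty .
\end{aligned}
$$

In particular $\mathbb Q\ll\mathbb P$. Doob's inequality for the $\mathbb Q$-martingale $m_{k\wedge\tau}$ gives $\mathbb Q(\tau<\infty)\le\operatorname{tr}P_0/r_0^2\le C\varepsilon^2$.

The averages of the $Y_k$ converge to $h(X)$, so $X$ is a function of the measurement sequence. Martingale convergence and the Blackwell–Dubins theorem therefore give the three limits $\mathbb Q$-almost surely on $\{\tau=\infty\}$. By Pinsker's inequality, $d_{\mathrm{TV}}(\mathbb P,\mathbb Q)\le C\varepsilon$. ∎

## V. Almost sure failure from the threshold onwards

This section contains the main result. Throughout it, $n=2$, $Z=0$, $1/2\le\alpha\le1$, and almost every point is curved. Rescaling $h$, we take $\varepsilon=1$.

The idea is as follows. The precise sensor confines $X$ to a level curve, which the filter replaces with a tangent line. Two different tangents determine a point. Moving a distance $U$ along the curve around time $k$ therefore creates spurious information of order $k^{2\alpha+1}U^2$, whereas the true information along the curve is of order $k$. The filter then cannot correct an error much larger than $k^{-\alpha}$. Errors that are large multiples of $k^{-1/2}$ are, however, unavoidable.

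### A. The filter near a level curve

We condition on $g(X)$ and on $X$ lying in a short arc $\Gamma$ of curved points of the level curve. Countably many arcs suffice, and $X$ has a positive continuous conditional density on $\Gamma$. Subtract a constant so that $g(X)=0$. Choose affine coordinates $(a,b)$, with origin on $\Gamma$, in which the level curve is

$$
a+\varphi(b)=0,\qquad \varphi(0)=\varphi'(0)=0,\qquad\varphi''(0)=1 .
$$

The Kalman update commutes with this change of coordinates, and (6) persists with a different constant.

Let $\Gamma$ lie within distance $r$ of the origin, where $r<1$ is small and is fixed in Lemma 6. Implied constants in this section are non-random and independent of $r$. They, and hence $r$, can be chosen locally uniformly in the position of the origin. We can therefore choose $\varrho$ and the arcs so that keeping track implies $\|m_{k-1}\|\le2r$ and (6) for all large $k$.

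Fix an integer $k_1\ge r^{-2}$ and let $\tau$ be the first $k\ge k_1$ at which one of these two conditions fails. Then $\{\tau>k\}\in\mathcal F_{k-1}$. It is enough to work on $\{\tau=\infty\}$ for each $k_1$.

Write $m_k=(a_k,b_k)$, $z_k=a_k+\varphi(b_k)$, $e_k=\|m_k-X\|$ and $\Lambda_k=P_k^{-1}$. Subtracting an $O(k^{-2})$ multiple of the other measurements from the first makes $R_k+\Omega_k$ block-diagonal. Its first entry then lies between $k^{-2\alpha}$ and $k^{-2\alpha}+Ck^{-2}$. Divide the first linearised measurement by its coefficient of $a$ and whiten the others. The update becomes

$$
\begin{aligned}
\Lambda_k&=\Lambda_{k-1}+w_k(1,c_k)^\top(1,c_k)+B_k^\top B_k,\\
\Lambda_k(m_k-m_{k-1})&=w_k(1,c_k)^\top(\xi_k-\hat z_k)+B_k^\top(\zeta_k+f_k).
\end{aligned} \tag{8}
$$

Here $\xi_k$ is the rescaled first component of $V_k$, and $\zeta_k$ consists of the rescaled remaining components. Given $X$ and $\mathcal F_{k-1}$, they are independent centred Gaussians with covariances at most $1/w_k$ and $I$.

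On the level curve we have $\partial_bg/\partial_ag=\varphi'$. Taylor's theorem and (6) thus give $w_k\asymp k^{2\alpha}$, $\|B_k\|\lesssim1$, $\|f_k\|\lesssim e_{k-1}+1/k$ and

$$
c_k=\varphi'(b_{k-1})+O(|z_{k-1}|+k^{-1/2}),\qquad \hat z_k=z_{k-1}+O(z_{k-1}^2+k^{-1}). \tag{9}
$$

The term $O(k^{-2}\|V_k\|)$ caused by the subtraction has been included in $\hat z_k$.

Let sums start from $k_1$, and define

$$
W_k=\sum_{j\le k}w_j,\qquad\theta_k=\frac{w_k}{W_k}\asymp\frac1k,\qquad\langle x\rangle_k=\frac1{W_k}\sum_{j\le k}w_jx_j .
$$

Set $\bar c_k=\langle c\rangle_k$ and $\delta_k=c_k-\bar c_{k-1}$, with $\delta_{k_1}=0$. The spurious information is $S_k=\sum_{j\le k}w_j(c_j-\bar c_k)^2$. It satisfies

$$
S_k-S_{k-1}=w_k(1-\theta_k)\delta_k^2. \tag{10}
$$

Let $\psi$ be the Legendre transform of $\varphi$ near zero, so that $\psi'=(\varphi')^{-1}$. We measure the motion of the filter by

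$$
u_k=b_k-\psi'(\bar c_k),\qquad v_k=\Big(\frac1{W_k}\sum_{j\le k}(k/j)^{1/4}w_j\delta_j^2\Big)^{1/2},\qquad s_k=|u_k|+v_k .
$$

All of $c_k,\delta_k,z_k,e_k,s_k$ are $O(r)$, and $S_k\le W_kv_k^2\lesssim k^{1/4}S_k$. Because $g(X)$ is fixed, $s_k$ and $\langle\xi\rangle_k$ are $\mathcal F_k$-measurable.

Let $I_k=1/(P_k)_{22}=\min_a(a,1)\Lambda_k(a,1)^\top$ and let $-\hat c_k$ be the minimiser. The matrix $\Lambda_k$ exceeds $\sum_{j\le k}w_j(1,c_j)^\top(1,c_j)$ by a positive-semidefinite matrix of norm $O(k)$. Together with (6), this gives

$$
\hat c_k=\bar c_k+O(1/k),\qquad I_k\ge\max\{S_k,\;w_k(c_k-\hat c_k)^2\},\qquad I_k\gtrsim k. \tag{11}
$$

The second row of $P_k$ is $(-\hat c_k,1)/I_k$. Hence (8) yields

$$
u_k=u_{k-1}-\frac{w_k}{I_k}(c_k-\hat c_k)\hat z_k-(1+O(r))\theta_k\delta_k+\nu_k+O\Big(\frac{e_{k-1}+1/k}{I_k}\Big), \tag{12}
$$

where $\nu_k$ is the second component of $P_k[w_k(1,c_k)^\top\xi_k+B_k^\top\zeta_k]$. This is a martingale difference. Since $P_k(\Lambda_k-\Lambda_{k-1})P_k\le P_{k-1}-P_k$, its conditional variance is at most $(P_{k-1}-P_k)_{22}$.

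For $k\ge\tau$ put $w_k=k^{2\alpha}$ and $\xi_k=\nu_k=0$. We collect the noise terms in

$$
\kappa_k=r^{-1}k^{-1/2}+k^{1/2}|\langle\xi\rangle_k|+\sup_{l>k}\Big|\sum_{j=k+1}^l\nu_j\Big| .
$$

Note that $W_k\gtrsim k^2$ and $\mathbb E\langle\xi\rangle_k^2\lesssim k^{-2}$. For $L\ge N\ge2k_1$, Doob's inequality gives

$$
\mathbb E\max_{L\le k<2L}\kappa_k^2\le\frac{C_r}{L},\qquad
\mathbb E\Big[\max_{L\le k<2L}\kappa_k^2\,\Big|\,X,\mathcal F_N\Big]\le\frac{C_r(1+N^2\langle\xi\rangle_N^2)}{L}, \tag{13}
$$

where $C_r$ may depend on $r$. Multiplying the first bound by $L^{1/2}$ and summing over powers of two shows that $\kappa_k=o(k^{-1/4})$ almost surely.

### B. Two pathwise estimates

The first lemma shows that, up to small errors, the mean lies on the outer side of the level curve. This will make the precise sensor resist motion.

**Lemma 5.** *Let $G_k=\delta_{k+1}^2+S_k/W_k$. If $r$ is small, then almost surely on $\{\tau=\infty\}$ both $z_k$ and $\hat z_{k+1}$ are of the form*

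$$
\big(\tfrac12+O(r)\big)G_k+O\big(rv_k^2+k^{-1/2}\kappa_k\big), \tag{14}
$$

*and*

$$
\delta_{k+1}=(1+O(r))u_k+O(rv_k+\kappa_k). \tag{15}
$$

*Proof.* For $b,c=O(r)$, Taylor's theorem for $\psi$ at $\varphi'(b)$ gives

$$
\varphi(b)+\psi(c)-bc=\big(\tfrac12+O(r)\big)(\varphi'(b)-c)^2. \tag{16}
$$

Set $t_j=a_{j-1}+c_jb_{j-1}-\hat z_j+\xi_j$. By (9) and (16),

$$
t_j=\psi(c_j)+\xi_j+O(z_{j-1}^2+1/j).
$$

By (8), $\Lambda_jm_j-\Lambda_{j-1}m_{j-1}=w_j(1,c_j)^\top t_j+O(1+\|V_j\|)$. Sum the first row over $j$ and use the law of large numbers to obtain $a_k+\bar c_kb_k=\langle t\rangle_k+O(1/k)$. With $T_k=\sum_{j\le k}w_jz_{j-1}^2$, averaging (16) over $c=c_j$ at $b=b_k$ then gives

$$
z_k=\big(\tfrac12+O(r)\big)\Big[(\varphi'(b_k)-\bar c_k)^2+\frac{S_k}{W_k}\Big]+O\Big(\frac{T_k}{W_k}+k^{-1/2}\kappa_k\Big).
$$

By (9), the square in the brackets is $\delta_{k+1}^2+O(r|z_k|+r\delta_{k+1}^2+1/(rk))$. Moving the term $O(r|z_k|)$ to the left, we get

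$$
z_k=\big(\tfrac12+O(r)\big)G_k+O\big(T_k/W_k+k^{-1/2}\kappa_k\big). \tag{17}
$$

It remains to bound $T_k$. Both $G_k$ and $T_k/W_k$ are $O(r^2)$, so squaring (17) gives $z_k^2\lesssim r^2(G_k+T_k/W_k)+k^{-3/2}$. Hence $\Theta_k=rS_k+T_k$ satisfies

$$
\Theta_{k+1}\le(1+Cr/k)\Theta_k+Cw_{k+1}\big(r\delta_{k+1}^2+k^{-3/2}\big).
$$

For small $r$ we have $1+Cr/k\le(1+1/k)^{1/4}$. Iterating, and using $2\alpha-7/4>-1$, we obtain $T_k/W_k\lesssim rv_k^2+k^{-3/2}$. This proves (14) for $z_k$, and (9) transfers it to $\hat z_{k+1}$.

Finally, $\varphi'(b_k)-\bar c_k=(1+O(r))u_k$. Inserting (14) in the first equation of (9) and using $\delta_{k+1},v_k=O(r)$ gives (15). ∎

Call a positive sequence $(U_k)_{k\ge N}$ *admissible* if $k^{1/4}U_k$ is non-increasing and $k^{3/4}U_k$ is non-decreasing. The second lemma bounds all future motion of the filter by such a sequence.

**Lemma 6.** *If $r$ is small, there is a constant $C_0\ge1$ such that the following holds almost surely on $\{\tau=\infty\}$ for all large $N$. If $(U_k)_{k\ge N}$ is admissible and*

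$$
s_N\le U_N,\qquad\kappa_k\le rU_k,\qquad e_k\le rk^{1/2}U_k^2\qquad(k\ge N), \tag{18}
$$

*then $m_k$ converges to a point $m_\infty$ with $g(m_\infty)=g(X)$, and*

$$
s_k+\|m_k-m_\infty\|\le C_0U_k\qquad(k\ge N).
$$

The argument is pathwise, so $U_k$ may depend on the entire sample path.

*Proof.* Choose $C_1\ge1$ such that $(W_j/W_k)^{1/2}\le C_1j/k$ for $2k_1\le j\le k$, and put $K=2C_1+1$. We prove $|u_k|\le KU_k$ by induction. It holds at $k=N$. Assume that it holds for $N\le j<k$.

Admissibility and $2\alpha-7/4>-1$ show that $v_j\lesssim U_j$ whenever $|\delta_i|\le2KU_{i-1}$ for all $N<i\le j$. For small $r$, (15) then gives $|\delta_{j+1}|\le2KU_j$. By an inner induction both bounds hold for $N\le j<k$. By (11) and (15),

$$
\delta_{j+1}\ \text{ and }\ c_{j+1}-\hat c_{j+1}\ \text{ are both }\ (1+O(r))u_j+O(rU_j). \tag{19}
$$

From (10), (11) and $\alpha\le1$ we also obtain

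$$
w_{j+1}(1-\theta_{j+1})G_j\le I_{j+1},\qquad w_{j+1}v_j^2\lesssim I_{j+1},\qquad\frac{w_{j+1}}{I_{j+1}}|c_{j+1}-\hat c_{j+1}|\lesssim j^{1/2}. \tag{20}
$$

Indeed, the first left-hand side equals $S_{j+1}-S_j+\theta_{j+1}S_j$, the second is $O(j^{-3/4}S_j)$, and the third is at most $(w_{j+1}/I_{j+1})^{1/2}$. We now examine (12) at time $j+1$.

*Case 1: $|u_j|\le U_j$.* By (14), (19) and (20), the second term on the right of (12) has modulus at most $(\frac12+O(r))U_j$. The later terms are $O(rU_j)$. Hence $|u_{j+1}|\le2U_{j+1}$.

*Case 2: $|u_j|>U_j$.* Both quantities in (19) are now $(1+O(r))u_j$, and (14) becomes $\hat z_{j+1}=(\frac12+O(r))G_j$. By (20), the second term on the right of (12) is $-qu_j$ with $0\le q\le\frac12+O(r)$. Therefore

$$
u_{j+1}=\lambda_{j+1}u_j+\nu_{j+1}+O\Big(\frac{e_j+1/j}{I_{j+1}}\Big),\qquad0\le\lambda_{j+1}\le1-\tfrac23\theta_{j+1}\le\Big(\frac{W_j}{W_{j+1}}\Big)^{1/2}.
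$$

Let $i-1$ be the last index in $[N,k)$ at which Case 1 occurs. It exists by (18). The products $\Phi_j=\lambda_{j+1}\cdots\lambda_k$ are non-decreasing in $j$ and at most $C_1j/k$, and

$$
u_k=\Phi_iu_i+\sum_{j=i+1}^k\Phi_j\Big[\nu_j+O\Big(\frac{e_{j-1}+1/j}{I_j}\Big)\Big].
$$

The first term has modulus at most $2C_1(i/k)U_i\le2C_1U_k$.

Split the sum into blocks contained in $(L/2,L]$, where $L=k,k/2,k/4,\dots$. On one block the $U_j$ are comparable to a single value $U\lesssim(k/L)^{3/4}U_k$. By summation by parts and (18), the noise terms in the block contribute $O(rUL/k)$.

Every index $j$ in the sum has $\delta_j^2\gtrsim U^2$, and $w_j\gtrsim L$ because $\alpha\ge1/2$. At the $t$th index of the block we therefore have $I_j\ge S_j\gtrsim tLU^2$. Since also $I_j\gtrsim L$, it follows that $I_j\gtrsim LU\sqrt t$. Thus the sum of $1/I_j$ over the block is $O(L^{-1/2}U^{-1})$. By (18), $e_{j-1}+1/j\lesssim rL^{1/2}U^2$, so the remaining terms also contribute $O(rUL/k)$.

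Adding the blocks gives

$$
|u_k|\le2C_1U_k+O(rU_k)\sum_L(L/k)^{1/4}\le KU_k
$$

for small $r$. This closes the induction.

We now have $|\bar c_{k+1}-\bar c_k|=\theta_{k+1}|\delta_{k+1}|\lesssim U_k/k$, and $\sum_{j\ge k}U_j/j\lesssim U_k$. Hence $\bar c_k$ and $b_k=\psi'(\bar c_k)+u_k$ converge with errors $O(U_k)$. By (14), $z_k=O(U_k)$. The claims follow. ∎

### C. The main result

**Theorem 7.** *Let $n=2$, $Z=0$, $1/2\le\alpha\le1$ and $\varepsilon>0$. Suppose that almost every point is curved. Then, with probability one, either the filter does not keep track or*

$$
P_k\to0,\qquad m_k\to m_\infty,\qquad g(m_\infty)=g(X),\qquad m_\infty\ne X .
$$

*In particular, $\Pr(m_k\to X\text{ and }P_k\to0)=0$.*

*Proof.* We use the conditioning of Section V-A and fix $r$ as in Lemma 6.

*Step 1: Convergence.* On $\{\tau=\infty\}$, the sequence $U_k=Bk^{-1/4}$ satisfies (18) if the path-dependent number $B$ is large. Hence $m_\infty$ exists, $g(m_\infty)=g(X)$, and $k^{1/4}\|m_k-m_\infty\|$ is bounded. By (6), $P_k\to0$. It remains to show that $\mathcal A=\{\tau=\infty,\ m_\infty=X\}$ has probability zero. Suppose instead that $p=\Pr(\mathcal A)>0$.

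*Step 2: On $\mathcal A$, the error is controlled by the noise.* For a non-negative sequence $(x_j)$ and $k\ge N$, set

$$
x_k^*=\sup_{j\ge N}x_j\min\{(j/k)^{1/4},(j/k)^{3/4}\}.
$$

When finite and positive, this is the smallest admissible sequence that dominates $(x_k)_{k\ge N}$. On $\mathcal A$, Step 1 shows that $e_k^*$ is finite. The sequence

$$
U_k=s_N(N/k)^{3/4}+\frac{C_0}{r}\kappa_k^*+\frac{e_k^*}{2C_0}
$$

is admissible. It satisfies (18), because $U_k^2\ge2\kappa_ke_k/r\ge k^{-1/2}e_k/r$. Lemma 6 gives $e_k\le C_0U_k$, and hence $e_k^*\le C_0U_k$. The last term of $U_k$ is therefore at most $U_k/2$. We conclude that, almost surely on $\mathcal A$, for all large $N$ and all $k\ge N$,

$$
s_k+e_k\le C_2\big[s_N(N/k)^{3/4}+\kappa_k^*\big], \tag{21}
$$

where $C_2$ is non-random.

*Step 3: Two consequences of (21).* The quantity $\kappa_k^*$ only increases when $N$ is replaced with $2k_1$, and then (13) gives $\mathbb E(\kappa_k^*)^2\le C_r'/k$. Letting $k\to\infty$ in (21) shows that $\sqrt k\,s_k$ is bounded in probability on $\mathcal A$. So is $k\langle\xi\rangle_k$. For a large constant $K_1$, the events

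$$
\mathcal B_N=\{\tau>N,\ \sqrt N\,s_N\le K_1,\ N|\langle\xi\rangle_N|\le K_1\}\in\mathcal F_N
$$

thus satisfy $\liminf_N\Pr(\mathcal A\cap\mathcal B_N)\ge3p/4$.

Next take $k=N$, so that $\kappa_N^*=\sup_{j\ge N}(j/N)^{1/4}\kappa_j$. By the second bound in (13), there is $K_2$ such that $\mathcal C_N=\{\sqrt N\kappa_N^*\le K_2\}$ satisfies

$$
\Pr(\mathcal C_N\mid X,\mathcal F_N)\ge1/2\quad\text{on }\mathcal B_N. \tag{22}
$$

Put $K_3=C_2(K_1+K_2)$ and $\mathcal D_N=\{\sqrt N\,e_N>K_3\}$. By (21),

$$
\Pr(\mathcal A\cap\mathcal B_N\cap\mathcal C_N\cap\mathcal D_N)\to0. \tag{23}
$$

*Step 4: The true posterior contradicts (23).* Let $\bar Y_N$ be the average of the first $N$ measurements of $\ell$. Since $g$ is constant on $\Gamma$, the posterior density there is proportional to the prior density times

$$
\exp\big(-N\|\bar Y_N-\ell(x)\|^2/2\big).
$$

By the rank condition, $\ell$ is bi-Lipschitz on the short arc $\Gamma$. The vector $\sqrt N(\bar Y_N-\ell(X))$ is standard Gaussian.

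Hence there is $c>0$ such that, with probability at least $1-p/4$ for large $N$, the posterior density is at least $c\sqrt N$ on the sub-arc of length $8K_3/\sqrt N$ centred at $X$. Any ball of radius $K_3/\sqrt N$ misses at least half of this sub-arc. With the same probability we thus have $\Pr(\mathcal D_N\mid\mathcal F_N)\ge q$ for a constant $q>0$.

The measurements determine $X$, so there are $\mathcal A_N\in\mathcal F_N$ with $\Pr(\mathcal A\,\triangle\,\mathcal A_N)\to0$. By (22), the probability in (23) is at least

$$
\tfrac12\,\mathbb E\big[1_{\mathcal A_N\cap\mathcal B_N}\Pr(\mathcal D_N\mid\mathcal F_N)\big]-o(1)\ge qp/4-o(1).
$$

This contradicts (23). Hence $p=0$. ∎

The proof uses the linearisation only through (6). Theorem 7 therefore also applies when $\Omega_k$ is inflated by any constant factor. Combining it with Theorem 4 gives the threshold.

**Corollary 8.** *Let $n=2$ and $Z=0$. Suppose that $h$ is injective, almost every point is curved, and $m_0$ is regular. The probability that $d_{\mathrm W}(\pi_k,\tilde\pi_k)\to0$ is at least $1-C\varepsilon$ if $0\le\alpha<1/2$. It is zero for every $\varepsilon>0$ if $1/2\le\alpha\le1$.*

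*Proof.* The measurements determine $X$. By martingale convergence, almost surely $\mathbb E[\|X-x\|\mid\mathcal F_k]\to\|X-x\|$ for all rational $x$, and hence for all $x$. Thus $\pi_k$ converges in $d_{\mathrm W}$ to the point mass at $X$. It follows that $d_{\mathrm W}(\pi_k,\tilde\pi_k)\to0$ if and only if $m_k\to X$ and $P_k\to0$. Apply Theorems 4 and 7. ∎

## VI. Overconfidence in any dimension

We return to the general model (1), with any $n\ge2$ and either choice of $Z$. We assume that almost every point is curved. In this section $N$ runs through a fixed increasing sequence of powers of two.

The following lemma is a variant of the classical argument against superefficiency [16, Ch. 8]. It says that no estimator locates $X$ along a level set of $g$ polynomially faster than $N^{-1/2}$.

**Lemma 9.** *Let $F$ be a vector-valued function that is $C^2$ on the set of regular points. Let the matrices $M_N$ and vectors $t_N$ be $\mathcal F_N$-measurable, with $\|M_N\|\le1$, and let $\eta>0$. Almost surely, if the norm of $M_NJ_F(X)$ restricted to $T_X$ is bounded away from zero for large $N$, then*

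$$
\|M_NF(X)-t_N\|\ge N^{-1/2-\eta}\quad\text{for all large }N.
$$

*Proof.* Condition on $Z$. Cover the regular points by countably many compact boxes in coordinates $(g(x),\sigma_1,\dots,\sigma_{n-1})$. Fix a box, an index $i$ and $c>0$. By the Borel–Cantelli lemma, it suffices to bound by $CN^{-\eta/2}$ the probability of

$$
\mathcal E_N=\{X\text{ is in the box},\ \|M_N\partial_{\sigma_i}F(X)\|\ge c,\ \|M_NF(X)-t_N\|<N^{-1/2-\eta}\}.
$$

Cut the range of $\sigma_i$ into intervals of length $\asymp N^{-1/2}$. Condition on the other coordinates and on the interval $\Delta$ that contains $\sigma_i$. The conditional density of $\sigma_i$ is $O(N^{1/2})$.

Varying $\sigma_i$ in $\Delta$ changes $\ell(X_k)$ by $O(N^{-1/2})$. Because $g(X)$ stays fixed, it changes $g(X_k)$ by $O(N^{-1/2}/k)$. The only exceptions are a fixed number of early $k$, for which the changes are bounded. The laws $\mathbb P_\sigma$ of $(Y_1,\dots,Y_N)$ for $\sigma\in\Delta$ are thus Gaussians with a common covariance and bounded mutual Mahalanobis distances. By the Cauchy–Schwarz inequality, $\mathbb P_\sigma(\cdot)\le C\,\mathbb P_{\sigma_0}(\cdot)^{1/2}$ for any fixed $\sigma_0\in\Delta$.

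Fix the measurements. If $\mathcal E_N$ occurs for some $\sigma\in\Delta$, then the component of $M_NF$ in some direction is monotone on $\Delta$ with slope at least $c/2$. The set of such $\sigma$ therefore has length $O(N^{-1/2-\eta})$. Jensen's inequality and Fubini's theorem now give the bound $CN^{-\eta/2}$. ∎

Let $D_k$ be the *normalised estimation error squared*, that is, the squared Mahalanobis distance of the true full state from the filter's Gaussian approximation at time $k$. The same statistic formed from the true posterior moments has constant expectation, so its time average is almost surely $O(\log^2k)$.

**Theorem 10.** *Let $1/2<\alpha\le1$ and $\beta=(2\alpha-1)/4$. With probability one, either the filter does not keep track or*

$$
\limsup_{k\to\infty}\;k^{-\beta}\cdot\frac1k\sum_{j=1}^kD_j=\infty .
$$

*Proof.* Implied constants in this proof may depend on the path. Suppose that the filter keeps track and $\sum_{j\le k}D_j=O(k^{1+\beta})$. Set $b=(1-\beta)/2$ and $a=\min\{\alpha,b+1/2\}$.

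Let $\gamma_j^\top$ be the first row of $A_j$. Since $\|X_j-\hat m_j\|^2\le D_{j-1}\|\hat P_j\|$, the bound (6) shows that the average of $\|\gamma_j-\nabla g(X)\|$ over $N/2<j\le N$ is $O(N^{-b})$.

Put $\omega_j=-16j/N^2$ on $(N/2,3N/4]$ and $\omega_j=16j/N^2$ on $(3N/4,N]$. Then $\sum\omega_j=1$ and $\sum\omega_j/j=0$, so that

$$
\bar\gamma_N:=\sum_j\omega_j\gamma_j=\nabla g(X)+O(N^{-b}),\qquad\sum_j\omega_j\gamma_j/j=O(N^{-1-b}).
$$

The filter covariance is the posterior covariance in the affine model with the coefficients $A_j,\Omega_j$ held fixed. In that model the quantity

$$
\sum_j\omega_j\gamma_j^\top X_j=\bar\gamma_N^\top X+\Big(\sum_j\omega_j\gamma_j/j\Big)^{\!\top}Z
$$

is observed with noise variance $O(N^{-2\alpha-1})$. The covariance of $Z$ never exceeds its prior value. Hence

$$
\|P_j^{1/2}\bar\gamma_N\|=O(N^{-1/2-a})\quad\text{for all }j\ge N. \tag{24}
$$

Let $\Pi_N$ be the orthogonal projection onto $\bar\gamma_N^\perp$. It converges to the projection onto $T_X$. Since $X$ is curved, Lemma 9 with $F=\nabla g$ gives $\|\Pi_N\nabla g(X)\|\ge N^{-1/2-\eta}$ for large $N$.

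Let $K$ be the least power of two with $K^b\ge N^{1/2+2\eta}$. Then $K\ge N$ and $\|\Pi_N\bar\gamma_K\|\ge\frac12N^{-1/2-\eta}$ for large $N$. The unit vector $y$ in the direction of $\Pi_N\bar\gamma_K$ is a combination of $\bar\gamma_N$ and $\bar\gamma_K$ with coefficients $O(N^{1/2+\eta})$. By (24), $y^\top P_jy=O(N^{2\eta-2a})$ for $j\ge K$.

The vector $y$ is $\mathcal F_K$-measurable and asymptotically tangent to the level set. Apply Lemma 9 at the times $2K$, with $F(x)=x$, the matrix $y^\top$, and the average of $y^\top m_j$ over $K<j\le2K$. This gives

$$
K^{-1-2\eta}\lesssim\frac1K\sum_{j=K+1}^{2K}\big(y^\top(X-m_j)\big)^2\le\frac1K\sum_{j=K+1}^{2K}D_j\,y^\top P_jy\lesssim N^{2\eta-2a}K^\beta .
$$

Letting $\eta\to0$ along a sequence, we obtain $4ab\le1+\beta$. But $4ab=(1-\beta)\min\{1+4\beta,\,2-\beta\}$, which exceeds $1+\beta$ for $0<\beta\le1/4$. This is a contradiction. ∎

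## VII. Two examples

*Radar tracking.* A target in the plane has position $Z+kX$ at time $k$. A sensor at the origin measures its range and bearing with additive Gaussian noises of fixed standard deviations $\sigma_r$ and $\sigma_b$. This model is time-invariant. Dividing the range measurement by $k$ and rescaling puts it in the form (1), with $\alpha=\varepsilon=1$ and

$$
g(x)=\|x\|/\sigma_r,\qquad\ell(x)=\arg(x)/\sigma_b .
$$

The filters of Section II are then the usual Cartesian filters, with sigma points drawn for the position. The level curves of $g$ are circles, so every point off the branch cut of the bearing is curved.

If the target starts at the sensor, a filter that keeps track learns the speed exactly and almost surely converges to a wrong heading, by Theorem 7. The plain average of the bearing measurements converges to the right one. If the initial position is unknown, or the radar is three-dimensional, Theorem 10 applies with $\beta=1/4$. Measuring the $\alpha$th power of the range instead gives a time-invariant model for every $0<\alpha\le1$.

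*Arbitrarily weak non-linearity.* Take $n=2$, $Z=0$ and

$$
g(x)=x_1+\lambda x_2^2,\qquad\ell(x)=x_2 .
$$

For $\lambda=0$ the filter is exact. For every $\lambda\ne0$ and $1/2\le\alpha\le1$, a filter that keeps track almost surely converges to a wrong value of $x_2$, although this coordinate is measured directly at every step. For small $\varepsilon$, Theorem 4 shows that adding enough artificial noise to the precise sensor restores convergence with high probability.

## VIII. Conclusion

Vanishing one-step errors do not imply that a Gaussian filter approaches the posterior, even when the model is correct and the moments are computed exactly. In the planar model, merging is typical at small noise levels when the bound (7) on the one-step divergences is summable. It has probability zero when that bound is not summable, including at the critical exponent $\alpha=1/2$. A stability theory based on one-step bounds must therefore compare them with the precision of the measurements, or rely on forgetting such as that provided by process noise.

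We have not estimated the size of the limiting error, nor how the probability divides between the two kinds of failure in Theorem 7. In higher dimensions and for an unknown initial position we have proved only overconfidence or loss of track. Whether the estimate also fails to converge in those cases remains open.
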